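# Re-Tuning Optimal Learning-Rate Schedules: Plateaus and the Critical Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

For power-law regression with source exponent $s>0$ and capacity exponent $\beta>1$, Li et al. (2026) found the learning-rate schedule (LRS) that is optimal for one fixed horizon. We ask what happens when this optimization is *repeated*, so that training always follows a schedule that is optimal for the next $h$ steps. For one-pass SGD with Gaussian features, we determine the risk after $N$ steps up to constants, for all $1\le h\le N$ and all re-tuning times.

On easy tasks, learning stalls after the first stage. The next $h^{(2\beta-1)/(s\beta+1)}$ optimally tuned stages, all on fresh data, together improve the risk by only a constant factor. On hard tasks, the optimal rate persists for $h^{(2-1/\beta)/(1+s)}$ steps before a similar plateau begins. In both regimes, re-tuning is rate-optimal exactly when $h$ is at least of the order of the decay phase of the optimal $N$-step schedule. The same law, with a saturated capacity exponent, holds when only the peak of a cosine, linear or power-decay schedule is re-tuned. On easy tasks, restarts with preset peaks improve polynomially along the whole plateau.

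## 1 Introduction

A learning-rate schedule has to learn the signal and also leave little gradient noise in the last iterate. Using the functional scaling law (FSL) of Li et al. (2025), Li et al. (2026) resolved this trade-off for a known horizon $N$. Power decay is optimal on easy tasks ($s\ge 1-1/\beta$). On hard tasks ($s<1-1/\beta$), the optimum is a warmup–stable–decay (WSD) schedule whose decay phase lasts about $N^{(1+s)/(2-1/\beta)}$ steps. Bordelon & Mori (2026) reached the same picture through optimal control.

Training often continues past the horizon it was planned for. When more data arrive, the learning rate is raised and decayed again (Ibrahim et al., 2024), and it is natural to tune each new stage for its own final loss. This amounts to solving the problem of Li et al. (2026) again from the state that the previous solution left behind. *How good is a sequence of optimal schedules?*

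Wu et al. (2018) observed that short-horizon tuning favors small learning rates. They derived the one-step rule on a noisy quadratic and compared it numerically with long-horizon schedules. That analysis does not give the loss of a horizon of $h$ steps, or say which horizons are safe. We answer both questions. An up-to-constants formula for the risk does not determine its minimizers, so all plans in this paper minimize the exact expected risk of discrete SGD.

**A scaling law for re-tuning.** We prove matching upper and lower bounds for every pair $(N,h)$ (Theorem 3.1). The risk follows the optimal rate, then stays on a **plateau** of polynomial length, and then decays slowly. For example, when $s=1$ and $\beta=2$, the optimal rate is $N^{-2/3}$, whereas re-tuning gives
$$\min\{h^{-2/3},\,N^{-1/3}\}.$$
Thus $h$ optimal stages of $h$ steps each are no better than the first stage alone, up to a constant.

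**The critical horizon.** Re-tuning is rate-optimal if and only if its horizon is at least of the order of the optimal schedule's decay phase (Corollary 3.2). This requires a constant fraction of the run on easy tasks. A polynomially small fraction suffices on hard tasks.

**Shape-fixed re-tuning.** If only the peak of each stage is tuned, the law holds with an effective capacity exponent set by the decay shape (Theorem 4.2). Shapes that have the same rate in a single run can stall at polynomially different times.

**Preset restarts.** On easy tasks, the same stages with untuned, slowly decreasing peaks have no plateau (Proposition 5.1).

## 2 Preliminaries

**Notation.** The relations $\lesssim$, $\gtrsim$ and $\eqsim$ hide positive constants. These may depend on the data distribution, the learning-rate cap and the decay shape. They never depend on $N$, $h$, the schedule or the re-tuning times. We put $p:=2-1/\beta\in(1,2)$.

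### 2.1 Feature-Space Linear Regression

The features $\phi_j\sim\mathcal N(0,\lambda_j)$, $j\ge1$, are independent. The label is $y=\sum_j\theta_j^*\phi_j+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$.

**Assumption 2.1 (Power laws).** For some $\beta>1$ and $s>0$, we have $\lambda_j\eqsim j^{-\beta}$ and $\lambda_j|\theta_j^*|^2\eqsim j^{-1-s\beta}$.

We normalize $\sum_j\lambda_j=1$. One-pass SGD starts at $\boldsymbol\theta_0=0$ and uses a fresh sample at each step:
$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta_k(\langle\boldsymbol\theta_k,\boldsymbol\phi_k\rangle-y_k)\boldsymbol\phi_k .$$
As in Li et al. (2026), schedules are deterministic and obey a stability cap. We take $\eta_k\in[0,\bar\eta]$ for a fixed $\bar\eta\in(0,1/8]$. The expected excess risk and the intrinsic time are
$$R_k:=\sum_j\lambda_j\,\mathbb E(\theta_{k,j}-\theta_j^*)^2,\qquad t_k:=\sum_{i<k}\eta_i .$$

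### 2.2 Re-Tuned Runs

**Definition 2.2 (Re-tuned run with horizon $h$).** Fix times $0=n_0<\dots<n_L<n_{L+1}=N$ with gaps at most $h$ and with $n_L=N-h$. At time $n_\ell$, keep the rates already executed and choose the next $h$ rates in $[0,\bar\eta]^h$ to minimize $R_{n_\ell+h}$. Call this choice *plan $\ell$*. Execute its first $n_{\ell+1}-n_\ell$ rates and discard the rest.

Minimizers exist by compactness, and ties may be broken arbitrarily. The choice $n_\ell=\ell h$ is *stagewise training*, and $n_\ell=\ell$ is *receding-horizon control*. The case $h=1$ is the greedy rule, and $h=N$ is the globally optimal LRS.

## 3 The Scaling Law of Re-Tuning

This section answers the following question:

*What is the risk after $N$ steps if every plan is optimal for the next $h$?*

For $\alpha\in(1,\beta]$, define the **stalling time**
$$T_h=T_h(\alpha):=\min\Big\{h^{\frac{\alpha}{s\alpha+1}},\ h^{\frac{2-1/\alpha}{s+1}}\Big\}\tag{1}$$
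and the rate
$$\Phi_\alpha(N,h):=N^{-s}+\min\Big\{T_h^{-s},\ \ N^{-\frac s{s+2}}+\mathbf 1\{s>p\}\Big(\frac{T_h^4}{h^2N^p}\Big)^{\frac1{p+2}}\Big\}.\tag{2}$$
In this section $\alpha=\beta$.

**Theorem 3.1 (Scaling law of re-tuning).** *For all $1\le h\le N$, every re-tuned run satisfies $R_N\eqsim\Phi_\beta(N,h)$. In particular:*

- ***Easy-task regime*** *($s\ge1-1/\beta$). Here $T_h=h^{\beta/(s\beta+1)}$, and*
$$R_N\eqsim h^{-\frac{s\beta}{s\beta+1}}\qquad\text{for all } h\le N\le T_h^{s+2}.$$
- ***Hard-task regime*** *($s<1-1/\beta$). Here $T_h=h^{p/(s+1)}$, and*
$$R_N\eqsim\begin{cases}N^{-s},&h\le N\le T_h,\\ T_h^{-s},&T_h\le N\le T_h^{s+2}.\end{cases}$$
- ***After the plateau*** *($N\ge T_h^{s+2}$). If $s\le p$, then $R_N\eqsim N^{-s/(s+2)}$, whatever the value of $h$.*

The proof is in Appendices C–E. At $h=N$, the theorem recovers the optimal rates of Li et al. (2026), namely $N^{-s\beta/(s\beta+1)}$ and $N^{-s}$. At $h=1$, it gives the greedy rate $N^{-\bar s/(\bar s+2)}$ with $\bar s=\min\{s,p\}$. Since $N^{-s/(s+2)}$ is polynomially slower than either optimal rate, (2) has the following consequence.

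**Corollary 3.2 (Critical horizon).** *As $N\to\infty$, re-tuning with horizon $h=h_N$ attains the optimal rate if and only if*
$$h\gtrsim N\quad\text{(easy tasks)},\qquad h\gtrsim N^{\frac{1+s}{2-1/\beta}}\quad\text{(hard tasks)}.$$

These thresholds are the lengths of the decay phases in Theorem 3.1 of Li et al. (2026). The frequency of re-tuning plays no role, so re-planning at every step cannot make up for a short horizon.

The following heuristics explain the theorem.

- **Each tuning halves the learning rate.** A rate $\eta$ leaves a variance of about $\sigma^2\eta/2$ in every learned coordinate. The optimality condition sets the new rate to a weighted average of squared coordinate errors divided by $\sigma^2$. The new rate is therefore about $\eta/2$ plus a contribution from the unlearned signal.
- **Halving becomes a collapse.** At intrinsic time $t$, a plan of intrinsic length $\tau\lesssim t$ receives a signal contribution of order $(1+\tau)^pt^{-s-1}$. Because $p>1$, this shrinks faster than the rate $\tau/h$ while $\tau\gg1$. Once $t\gg T_h$, the rate falls all the way to about $t^{-s-1}$. Doubling $t$ then takes $T_h^{s+2}$ steps.

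The main part of the lower bound needs neither equal horizons nor global optimization.

**Theorem 3.3 (Only the longest plan matters).** *Let plan $\ell$ have any length $h_\ell\le h$ and be a local minimizer of $R_{n_\ell+h_\ell}$ over $[0,\bar\eta]^{h_\ell}$. Execute any nonempty initial segment of each plan. Then, for every $N\ge1$,*
$$R_N\gtrsim N^{-s}+\min\{T_h^{-s},\,N^{-s/(s+2)}\}.$$

For example, stages of length $\ell^k$, $\ell=1,2,\dots$, have $h\eqsim N^{k/(k+1)}$. On easy tasks they are polynomially suboptimal for every fixed $k$.

## 4 Shape-Fixed Re-Tuning

A cheaper procedure uses one decay shape in all stages and tunes only the peak.

**Definition 4.1 (Shape-fixed stagewise run).** Let $\zeta=g^\gamma$, where $\gamma\ge1$ and $g:[0,1]\to[0,1]$ is concave and non-increasing, with $g(0)=1$ and $g(x)\eqsim1-x$. Stage $\ell$ executes the rates $\xi_\ell\,\zeta(i/h)$ for $0\le i<h$. Its peak $\xi_\ell\in[0,\bar\eta]$ minimizes $R_{(\ell+1)h}$ given the earlier stages.

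**Examples.** Linear and power decay have $g(x)=1-x$. Cosine decay has $g(x)=\cos(\pi x/2)$ and $\gamma=2$. A stable phase followed by any of these decays, over a fixed fraction of the stage, also qualifies.

**Theorem 4.2 (Scaling law of shape-fixed re-tuning).** *Let $\beta\ne\gamma+1$ and $\alpha=\min\{\beta,\gamma+1\}$. Suppose $\bar\eta$ is below a positive constant that depends only on $\zeta$ and the data distribution. Then, for all integers $h,K\ge1$,*
$$R_{Kh}\eqsim\Phi_\alpha(Kh,h).$$

The exponent $\alpha$ is the effective capacity exponent of Li et al. (2026). It now also determines when learning stalls.

**Practical implications.** Take $\beta=5$ and $s=1/4$. In a single run, linear decay, cosine decay and power decay with $\gamma>4$ all attain $N^{-1/4}$. Under stagewise tuning they stall after about $h^{6/5}$, $h^{4/3}$ and $h^{36/25}$ steps, respectively. A learning-rate sweep run on the plateau reports that another stage of data is almost useless. The sweep is right about that one stage, but it badly underestimates the value of many stages.

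## 5 Restarts without Tuning

The plateau is not forced by the requirement to deliver an annealed model every $h$ steps.

**Proposition 5.1.** *Let $s\ge1-1/\beta$, $\nu=s\beta/(s\beta+1)$ and $T_h=T_h(\beta)$. In stage $\ell=1,2,\dots$, use the shape $(1-x)^{2\beta-1}$ with peak $\bar\eta\,(T_h/h)\,\ell^{-\nu}$. Then, for all $h,K\ge1$,*
$$R_{Kh}\lesssim h^{-\nu}K^{-\frac{\min\{s,p\}}{s\beta+1}}.$$

The proof is in Appendix F. This schedule does not depend on the number of stages. For $s=1$, $\beta=2$ and $K=h$, its risk is $O(h^{-1})$, while optimal tuning of every stage gives order $h^{-2/3}$.

## 6 Conclusion

Optimal schedules compose poorly. Once the horizon is shorter than the decay phase that the whole run needs, the tuned learning rate collapses and the risk stays flat for polynomially long. This holds for free-form plans and for the usual decay shapes.

Our results assume Gaussian features, fixed label noise and a learning-rate cap. Plans minimize the risk averaged over training runs. Tuning conditioned on a realized checkpoint is not covered, and we have not tested the predictions on neural networks.

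# Appendix

## A Related Work

**Optimal schedules for one horizon.** Li et al. (2026) and Bordelon & Mori (2026) treat the case $h=N$. Colomban et al. (2026) compute exact asymptotic risks of standard schedules for discretely distributed features. We take intrinsic time from Li et al. (2025), and fractional schedules and capacity saturation from Li et al. (2026). Lemmas C.1 and C.2 are discrete forms of their estimates, proved here for completeness.

**Short-horizon bias.** Saad & Rattray (1997) contrasted locally and globally optimal rates in teacher–student networks. Schaul et al. (2013) derived the greedy rate for noisy quadratics. The closest work to ours is Wu et al. (2018), who identified the mechanism: lowering the rate gives a quick gain in steep directions at the expense of flat ones. They prove that the greedy rule is optimal for spherical problems and show its failure on ill-conditioned ones numerically. Collins-Woodfin et al. (2024) show that exact line search can be much slower than a tuned constant rate. To our knowledge, these works and their successors do not give a sharp rate in $(N,h)$, the plateau, or the sublinear critical horizon.

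**Continued training.** Meterez et al. (2026) and Ma & Chen (2026) design schedules for unknown horizons. We analyze the schedules that repeated tuning produces. Yano et al. (2026) find empirically that the best decay for pre-training can hurt later fine-tuning. In our setting the data distribution never changes.

**Tools.** The moment recursion (3) is standard (Bordelon & Pehlevan, 2022), as is the adjoint method. Comparing a plan with an extension of its predecessor is a standard argument in model predictive control (Mayne et al., 2000).

## B Proof Sketch of Theorems 3.1 and 4.2

**Halving.** The terminal risk is a quadratic in each planned rate. Its first-order condition bounds that rate by a fixed fraction of the recent rates, plus a source term from the signal and from old noise (Proposition D.1). For a fixed shape, summation by parts gives the same bound for the peak.

**Collapse.** We iterate this bound along geometrically decreasing levels. The intrinsic times spent on the levels form three geometric series, so the rates lose no logarithmic factor (Lemma E.1).

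**Matching upper bounds.** Before the plateau, we compare each plan with a reference decay. After the plateau, we extend the previous plan by small steps and obtain a descent inequality.

## C Moment and Adjoint Estimates

This appendix applies to any schedule in $[0,\bar\eta]$. Its implicit constants do not depend on $\bar\eta$.

### C.1 A Discrete Functional Scaling Law

Let $v_{k,j}=\mathbb E(\theta_{k,j}-\theta_j^*)^2$, so that $R_k=\sum_j\lambda_jv_{k,j}$. Let $G_k=\sum_j\lambda_j^2v_{k,j}$. The Gaussian fourth-moment formula gives
$$v_{k+1,j}=a_{k,j}v_{k,j}+\eta_k^2\lambda_j(\sigma^2+R_k),\qquad a_{k,j}:=1-2\eta_k\lambda_j(1-\eta_k\lambda_j).\tag{3}$$
With $P_j(i,k):=\prod_{i\le l<k}a_{l,j}$, this unrolls to
$$v_{k,j}=P_j(0,k)v_{0,j}+\sum_{i<k}\eta_i^2\lambda_j(\sigma^2+R_i)P_j(i+1,k).\tag{4}$$
We call the contribution of the first term to $R_k$ the *bias*.

Put $\kappa:=1/(2(1-\bar\eta))\le4/7$. Since $\eta_k\lambda_j\le\bar\eta\le1/8$,
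$$e^{-3\eta_k\lambda_j}\le a_{k,j}\le e^{-\eta_k\lambda_j},\qquad \eta_k\lambda_j\le\kappa(1-a_{k,j}).$$
Telescoping the last inequality yields
$$\sum_{i<k}\eta_i\lambda_jP_j(i+1,k)\le\kappa,\qquad\sum_{l\ge k}\eta_l\lambda_jP_j(k,l)\le\kappa.\tag{5}$$

We use two elementary estimates, valid for fixed $b>0$ and all $u\ge0$:
$$\sum_jj^{-1-b\beta}e^{-\lambda_ju}\eqsim(1+u)^{-b},\qquad\sum_{i<k:\ t_k-t_i\ge u}\eta_i(1+t_k-t_i)^{-p}\lesssim(1+u)^{1-p}.\tag{6}$$
For the first, put $J=(1+u)^{1/\beta}$. The terms with $j\ge J$ have the stated order, and for $j<J$ we use $e^{-\lambda_ju}\lesssim(j/J)^{\beta(b+1)}$. The second is a comparison with an integral.

**Lemma C.1.** *We have $R_k\lesssim1$ and*
$$\begin{aligned}R_k&\eqsim(1+t_k)^{-s}+\sum_{i<k}\eta_i^2(1+t_k-t_i)^{-p},\\ G_k&\eqsim(1+t_k)^{-s-1}+\sum_{i<k}\eta_i^2(1+t_k-t_i)^{-p-1}.\end{aligned}\tag{7}$$
*Moreover, there is $t_\star$, depending only on $\bar\eta$ and the data distribution, such that $R_k\le\bar\eta\sigma^2$ whenever $t_k\ge t_\star$.*

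*Proof.* By (4) and (5), $R_k\le R_0+\frac1{14}(\sigma^2+\max_{i<k}R_i)$. Hence $R_k\lesssim1$ and $\sigma^2+R_i\eqsim1$. Now (7) follows from (4) and (6), because $\lambda_j^2\eqsim j^{-1-p\beta}$.

Let $\rho(t)$ be the supremum of $R_k$ over all schedules and all $k$ with $t_k\ge t$. It is bounded and non-increasing. Splitting (4) according to whether $t_i<t$ gives
$$\rho(2t)\le C(t^{-s}+t^{1-p})+\kappa\bar\eta(\sigma^2+\rho(t)).$$
Thus $\lim_{t\to\infty}\rho(t)\le\kappa\bar\eta\sigma^2/(1-\kappa\bar\eta)\le\frac8{13}\bar\eta\sigma^2$. ∎

**Lemma C.2 (Noise of one stage).** *Let $\zeta$ be as in Definition 4.1, with $\gamma+1\ne\beta$. Put $r=2-1/\min\{\beta,\gamma+1\}$. Suppose steps $n-h,\dots,n-1$ have shape $\zeta$, peak $\xi$ and total intrinsic length $\tau$. Then $\tau\eqsim\xi h$ and*
$$\sum_{k=n-h}^{n-1}\eta_k^2(1+t_n-t_k)^{-p}\eqsim\xi\tau(1+\tau)^{-r}.$$

*Proof.* With $x=(n-k)/h$, we have $\eta_k\eqsim\xi x^\gamma$ and $t_n-t_k\eqsim\xi hx^{\gamma+1}$. Let $f(x)=x^{2\gamma}(1+\tau x^{\gamma+1})^{-p}$. This function varies by a bounded factor on $[(i-1)/h,i/h]$ for $i\ge2$, and it is of order $x^{2\gamma}$ on $[0,1/h]$. The sum is therefore of order $\xi^2h\int_0^1f$.

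For $\tau\le1$, the integral is of order one. For $\tau>1$, splitting at $x=\tau^{-1/(\gamma+1)}$ gives order $\tau^{-2+1/(\gamma+1)}+\tau^{-p}\eqsim\tau^{-r}$. ∎

### C.2 The Derivative of the Terminal Risk

Fix a schedule of length $n$ and put $\tau_k=t_n-t_k$. Define adjoint weights by
$$w_{n,j}=1,\qquad w_{k,j}=a_{k,j}w_{k+1,j}+\eta_k^2W_{k+1},\qquad W_k:=\sum_j\lambda_j^2w_{k,j}.$$
Backward induction using (3) shows that
$$\begin{aligned}R_n&=\sum_j\lambda_jw_{k,j}v_{k,j}+\sigma^2\sum_{l=k}^{n-1}\eta_l^2W_{l+1},\\ w_{k,j}&=P_j(k,n)+\sum_{l=k}^{n-1}\eta_l^2W_{l+1}P_j(k,l).\end{aligned}\tag{8}$$
Apply the first identity at $k+1$. As a function of $\eta_k$ alone, $R_n$ equals a constant plus $\eta_k^2B_k-2\eta_kA_k$, where
$$A_k=\sum_j\lambda_j^2w_{k+1,j}v_{k,j},\qquad B_k=\sum_j\lambda_j^2w_{k+1,j}(\sigma^2+R_k+2\lambda_jv_{k,j}).$$
Note that $\sigma^2W_{k+1}\le B_k\lesssim W_{k+1}$. Every rate of a locally optimal free-form plan therefore satisfies
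$$\eta_k=\min\{\bar\eta,\ A_k/B_k\}.\tag{9}$$

**Lemma C.3.** *We have $W_k\eqsim(1+\tau_k)^{-p}$ and, with an empty maximum read as zero,*
$$e^{-3\lambda_j\tau_k}\le w_{k,j}\lesssim e^{-\lambda_j\tau_k/2}+\lambda_j^{-1}W_k\max_{l\ge k}\eta_l .$$

*Proof.* The lower bounds follow from (8) and (6). For the upper bounds, let $M=\max_l(1+\tau_l)^pW_l$ and split the sum for $w_{k,j}$ in (8).

- If $\tau_l<\tau_k/2$, then $P_j(k,l)\le e^{-\lambda_j\tau_k/2}$. Also $\sum_l\eta_l^2W_{l+1}\le R_n/\sigma^2\lesssim1$ by (8).
- Otherwise $1+\tau_{l+1}\ge(1+\tau_k)/2$, so $W_{l+1}\le4M(1+\tau_k)^{-p}$.

Using (5) on the second group gives
$$w_{k,j}\le Ce^{-\lambda_j\tau_k/2}+4\kappa M(1+\tau_k)^{-p}\lambda_j^{-1}\max_{l\ge k}\eta_l .$$
Multiply by $\lambda_j^2$ and sum over $j$. This yields $M\le C'+4\kappa\bar\eta M\le C'+\frac27M$, so $M\lesssim1$. Both upper bounds follow. ∎

Let $O$ be a set of *old* steps that contains every $i$ with $t_i<t_\star$. Let $v^{\rm old}_{k,j}$ consist of the first term of (4) and the terms with $i\in O$. Let $v^{\rm new}_{k,j}$ be the rest, and split $A_k$ and $R_k$ accordingly. Put
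$$q_0:=\kappa(1+\bar\eta)\le\tfrac9{14},\qquad S:=(1+t_n)^{-s-1}+\sum_{i\in O}\eta_i^2(1+t_n-t_i)^{-p-1}.$$

**Lemma C.4.** *If $\eta_i\le m$ for all $i\notin O$, then*
$$v_{k,j}^{\rm new}\le q_0\sigma^2m,\qquad A_k^{\rm old}\lesssim S+W_{k+1}R_k^{\rm old}\max_{l>k}\eta_l .$$

*Proof.* The first bound follows from (5), since $R_i\le\bar\eta\sigma^2$ for $i\notin O$.

For the second, insert the upper bound on $w_{k+1,j}$ from Lemma C.3. Its first part contributes $O(S)$ by (6), because
$$e^{-\lambda_j\tau_{k+1}/2}P_j(i+1,k)\lesssim e^{-\lambda_j(t_n-t_i)/2},\qquad e^{-\lambda_j\tau_{k+1}/2}P_j(0,k)\lesssim e^{-\lambda_jt_n/2}.$$
Its second part gives the remaining term. ∎

## D The Halving Inequality

We treat two cases together. In the *free-form case* (Theorems 3.1 and 3.3), put $\alpha=\beta$. In the *shape-fixed case* (Theorem 4.2), put $\alpha=\min\{\beta,\gamma+1\}$. In both, let $r=2-1/\alpha\in(1,p]$. For the executed run, write
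$$T=t_N,\qquad Q=\sum_{i<N}\eta_i^2 .$$
Let $\eta^{(\ell)}$ denote the rates executed before $n_\ell$, followed by all of plan $\ell$.

We give each planned rate a *date*, measured in the intrinsic time of the executed run.

- In the free-form case, the rate planned for step $k$ by plan $\ell$ has date $t_{\min\{k,n_{\ell+1}\}}$. This is the time at which it is executed or discarded.
- In the shape-fixed case, every rate in stage $\ell$ has date $t_{n_{\ell+1}}$, the end of that stage.

Let $m(t)$ be the largest planned rate with date at least $t$, or zero if there is none. Then $m$ is non-increasing, and executed rates satisfy $\eta_k\le m(t_k)$.

**Proposition D.1.** *There are constants $q\in(0,1)$, $C_0$ and $D_0\ge1$ such that, whenever $D_0\le D\le t/2$,*
$$m(t)\le q\,m(t-D)+C_0\sup_{0\le\tau\le h\,m(t)}(1+\tau)^r\Big[(t+\tau)^{-s-1}+Q(D+\tau)^{-p-1}\Big].\tag{10}$$

In the proofs, we may assume $m(t)>0$. We write $m=m(t-D)$ and take $D_0\ge t_\star+1$.

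### D.1 Proof in the Free-Form Case

Suppose step $k$ of plan $\ell$ attains $m(t)$. Apply Appendix C to $\eta^{(\ell)}$, with $O$ the set of entries dated before $t-D$.

Dates are non-decreasing along $\eta^{(\ell)}$. They never exceed the intrinsic time in $\eta^{(\ell)}$, and they equal it for executed entries. Discarded entries of plan $\ell$ have date at least $t$, so every entry of $O$ is executed. Consequently:

- entries outside $O$ are at most $m$ and occur at intrinsic times at least $t-D\ge t_\star$;
- $t_k\ge t$ and $\tau_k\le h\,m(t)$;
- $t_k-t_i\ge D$ for $i\in O$, and $\sum_{i\in O}\eta_i^2\le Q$.

It follows that $R_k^{\rm old}\lesssim t^{-s}+D^{1-p}$ and $S\le(t+\tau_k)^{-s-1}+Q(D+\tau_k)^{-p-1}$. By (9) and Lemmas C.3 and C.4,
$$m(t)\le\frac{A_k}{\sigma^2W_{k+1}}\le\big(q_0+C(t^{-s}+D^{1-p})\big)m+C(1+\tau_k)^pS.$$
For large $D_0$, the coefficient of $m$ is at most $3/4$. ∎

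### D.2 Proof in the Shape-Fixed Case

Let $\xi=m(t)$ be the peak of a stage $I=\{k_0,\dots,n-1\}$ with $t_n\ge t$. Its intrinsic length is $\tau\le h\xi$. Let $O$ consist of the steps $i<n$ that have $t_i<t_\star$ or are dated before $t-D$.

Since $\xi>0$ is optimal, the derivative of $R_n$ in $\xi$ is non-positive. This means $\sum_{k\in I}\eta_k(\eta_kB_k-A_k)\le0$, so
$$\sigma^2Z\le\sum_{k\in I}\eta_kA_k,\qquad Z:=\sum_{k\in I}\eta_k^2W_{k+1}\eqsim\xi\tau(1+\tau)^{-r}.\tag{11}$$
The estimate of $Z$ comes from Lemmas C.2 and C.3.

**(i) A property of the shape.** Put $\omega=\gamma/(\gamma+1)$. We claim that, for $k_0\le i\le n-2$,
$$(\eta_i-\eta_{i+1})\sum_{i<l<n}\eta_l\le\omega\,\eta_i^2.\tag{12}$$
Write $\eta_i=\xi g_i^\gamma$ and $\delta=g_i-g_{i+1}$. The case $\delta=0$ is trivial. Otherwise concavity gives $g_{i+l}\le g_i-l\delta$, so $\sum_{l\ge1}g_{i+l}^\gamma\le g_i^{\gamma+1}/((\gamma+1)\delta)$. Multiplying by $g_i^\gamma-g_{i+1}^\gamma\le\gamma g_i^{\gamma-1}\delta$ proves (12).

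**(ii) New noise.** Since $m\ge\xi$, (4) and Lemma C.4 give $v_{k,j}^{\rm new}\le q_0\sigma^2(m/\xi)z_{k,j}$ for $k\in I$, where
$$z_{k,j}:=\xi P_j(k_0,k)+\sum_{k_0\le i<k}\eta_i(1-a_{i,j})P_j(i+1,k).$$
Fix $j$ and $n'\in(k_0,n]$. Put $\pi_i=P_j(i+1,n')$ and $U_i=\sum_{i\le l<n'}\eta_l$. Using $a_{k,j}\ge1-2\bar\eta$, then summation by parts, and then (12) with $\pi_{i-1}\le\pi_i$, we get
$$\begin{aligned}(1-2\bar\eta)\sum_{k=k_0}^{n'-1}\eta_k\pi_kz_{k,j}&\le\xi U_{k_0}\pi_{k_0-1}+\sum_{i=k_0}^{n'-1}(\pi_i-\pi_{i-1})\eta_iU_{i+1}\\&=\sum_{i=k_0}^{n'-1}\pi_{i-1}\eta_i^2+\sum_{i=k_0}^{n'-2}\pi_i(\eta_i-\eta_{i+1})U_{i+1}\\&\le(1+\omega)\sum_{i=k_0}^{n'-1}\pi_i\eta_i^2 .\end{aligned}$$
By (8), the sequence $k\mapsto w_{k+1,j}$ is a non-negative combination of the sequences $k\mapsto P_j(k+1,n')\mathbf 1\{k<n'\}$. Combining over $n'$ and summing against $\lambda_j^2$ yields
$$\sum_{k\in I}\eta_kA_k^{\rm new}\le q_1\sigma^2\frac m\xi Z,\qquad q_1:=\frac{q_0(1+\omega)}{1-2\bar\eta}.$$

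**(iii) Signal and old noise.** The rates are non-increasing on $I$, so Lemma C.4 gives
$$\sum_{k\in I}\eta_kA_k^{\rm old}\lesssim\tau S+\sum_{k\in I}\eta_k^2W_{k+1}R_k .$$
In the last sum, the steps with $t_k\ge t_\star$ contribute at most $\bar\eta\sigma^2Z$. If $I$ contains other steps, then $t_n/2\le\tau\le t_n$. Those steps contribute at most a constant times
$$\xi(t_\star+1)t_n^{-p}\lesssim Z\,(t_\star+1)/t,$$
which is $O(\bar\eta Z)$ for large $D_0$.

Substituting (ii) and (iii) into (11) gives
$$(1-C\bar\eta)\,\xi\le q_1m+C(1+\tau)^rS,$$
with $C$ independent of $\bar\eta$. As $\bar\eta\to0$, we have $q_1\to(1+\omega)/2<1$. Hence $q:=q_1/(1-C\bar\eta)<1$ for small $\bar\eta$.

Finally, $t_n\ge\max\{t,\tau\}$, and $t_n-t_i\ge\frac12\max\{D,\tau\}$ for $i\in O$. So $S$ is at most a constant times the bracket in (10). ∎

## E Proofs of Theorems 3.1, 3.3 and 4.2

In this appendix, *easy* means $s\ge1-1/\alpha$, *hard* means $s<1-1/\alpha$, and $T_h=T_h(\alpha)$. From (1),
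$$\text{easy: }\ h=T_h^{s+1/\alpha}\ge T_h;\qquad\text{hard: }\ T_h^{s+1}=h^r,\ \ T_h\ge h.$$
In both regimes $T_h\ge1$ and $T_h^{s+1}\ge h$.

### E.1 Step 1: Collapse of the Learning Rate

**Lemma E.1.** *There is $C_1\ge4$ such that, if $T\ge C_1T_h$ and $T^{p+1/\alpha}\ge C_1hQ$, then*
$$m(T/2)\lesssim\mu:=T^{-s-1}+QT^{-p-1}.$$

*Proof.* Put $\varepsilon=(1-q)/4$, $m_i=\bar\eta(q+2\varepsilon)^i$ and $y_i=hm_i$. Consider the levels $i$ with $m_i\ge M\mu$, where $M\ge1$ is a large constant. Suppose $m(t')\le m_i$ for some $t'\ge T/4$. We choose $D_i$ so that (10), with $t=t'+D_i$ and $D=D_i$, gives $m(t)\le m_{i+1}$. The supremum in (10) is then over a subset of $[0,y_i]$.

*The signal term is at most $\varepsilon m_i$.* If $y_i\le1$, it is $O(T^{-s-1})=O(m_i/M)$. If $y_i>1$, use $1+\tau\le2hm_i$ for one factor. The term is then at most a constant times
$$m_i\,h\sup_{\tau\le h}(1+\tau)^{r-1}(T/4+\tau)^{-s-1}\lesssim m_i\min\{hT^{-s-1/\alpha},\,h^rT^{-s-1}\}\le C_1^{-s}m_i .$$
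Both bounds suffice when $M$ and $C_1$ are large.

*The noise term is at most $\varepsilon m_i$.* For $D\ge1$ and $\tau\le y_i$,
$$(1+\tau)^r(D+\tau)^{-p-1}\le\min\{(1+y_i)^rD^{-p-1},\ D^{r-p-1}\}.$$
It therefore suffices to take, for a suitable constant $C$,
$$D_i=D_0+C\min\Big\{\big(Q(1+y_i)^r/m_i\big)^{\frac1{p+1}},\ \big(Q/m_i\big)^{\frac1{p+1-r}}\Big\}.$$

*The total time is at most $T/4$.* Define $\Lambda$ by $\Lambda^{p+2-r}=hQ$. The minimum in $D_i$ is at most a constant times
$$\begin{cases}(Q/m_i)^{1/(p+1)},&y_i\le1,\\ \Lambda\,(y_i/\Lambda)^{(r-1)/(p+1)},&1<y_i\le\Lambda,\\ \Lambda\,(\Lambda/y_i)^{1/(p+1-r)},&y_i>\max\{1,\Lambda\}.\end{cases}$$
Each line is geometric in $i$. The first sums to $O(M^{-1/(p+1)}T)$, because $m_i\ge MQT^{-p-1}$. The other two sum to $O(\Lambda)$. There are $O(\log T)$ levels, because $m_i\ge T^{-s-1}$. Hence
$$\sum_iD_i\lesssim\log T+\Lambda+M^{-1/(p+1)}T.$$
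By hypothesis, $T\ge C_1$ and $\Lambda\le C_1^{-1/(p+1/\alpha)}T$. For large $M$ and $C_1$, the sum is thus at most $T/4$. This also verifies the condition $D_i\le t/2$.

Starting from $m(T/4)\le m_0$ and passing through all the levels, we obtain $m(T/2)\le M\mu$. ∎

### E.2 Step 2: The Lower Bound

By (7),
$$R_N\gtrsim(1+T)^{-s}+Q(1+T)^{-p}.\tag{13}$$
Since $T\le N$, this gives $R_N\gtrsim N^{-s}$. We distinguish three cases.

- **$T<C_1T_h$.** Then $R_N\gtrsim T_h^{-s}$.
- **$T\ge C_1T_h$ and $T^{p+1/\alpha}<C_1hQ$.** In the easy regime, (13) gives $R_N\gtrsim T^{1/\alpha}/h\gtrsim T_h^{-s}$. In the hard regime this case cannot occur, because $Q\le T$ and $p+1/\alpha\ge2$ would force $T<C_1h\le C_1T_h$.
- **Lemma E.1 applies.** The steps with $t_k\ge T/2$ sum to at least $T/4$, and each is $O(\mu)=O(R_N/T)$. Hence $R_N\gtrsim T^2/N$. Eliminating $T$ against each term of (13) gives $R_N^{s+2}\gtrsim N^{-s}$ and $R_N^{p+2}\gtrsim Q^2N^{-p}$.

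Altogether,
$$R_N\gtrsim N^{-s}+\min\Big\{T_h^{-s},\ N^{-\frac s{s+2}}+(Q^2N^{-p})^{\frac1{p+2}}\Big\}.\tag{14}$$
This proves Theorem 3.3. It also proves the lower bounds in Theorems 3.1 and 4.2 when $s\le p$. The case $s>p$ lies in the easy regime and follows from the bound $Q\gtrsim T_h^2/h$ in Step 3.

### E.3 Step 3: The Easy Regime

From now on, all plans have length $h$ and are global minimizers. Let $V_\ell$, $T^{(\ell)}$ and $Q^{(\ell)}$ be the terminal risk, total intrinsic time and sum of squared rates of $\eta^{(\ell)}$. Thus $V_L=R_N$.

The *reference shape* is $\zeta$ in the shape-fixed case and $(1-x)^{2\beta-1}$ in the free-form case. Lemma C.2 applies to it with our value of $r$. We use three facts in both regimes.

1. Executing plan $\ell$ in full and then stopping gives a run of the same kind. So Lemma E.1 and (13) apply to $\eta^{(\ell)}$.
2. We have $V_{\ell+1}\le V_\ell$, because the rest of plan $\ell$, padded with zeros, is a candidate for plan $\ell+1$.
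3. In the free-form case, every rate of plan $\ell$ satisfies
$$\eta_k\gtrsim\min\big\{1,\ (1+T^{(\ell)}-t_k)^p\,(1+T^{(\ell)})^{-s-1}\big\}.\tag{15}$$
This follows from (9), since Lemma C.3 and (4) give $A_k\ge\sum_j\lambda_j^2v_{0,j}e^{-3\lambda_jT^{(\ell)}}$ and $B_k\lesssim(1+\tau_k)^{-p}$.

**Lemma E.2.** *In the easy regime, $V_\ell\lesssim T_h^{-s}$ and $Q^{(\ell)}\lesssim T_h^2/h$ for all $\ell$. Moreover, $Q\gtrsim T_h^2/h$.*

*Proof.* **(i) The risk.** Use the reference shape with peak $\bar\eta T_h/h$ as a candidate for plan $0$. By (7) and Lemma C.2,
$$V_\ell\le V_0\lesssim T_h^{-s}+T_h^{1/\alpha}/h\eqsim T_h^{-s}.$$
By (13), there is then $c_0\in(0,1]$ with $1+T^{(\ell)}\ge c_0T_h$ for all $\ell$.

**(ii) Late plans.** Call plan $\ell$ *late* if $T^{(\ell)}\ge C_2T_h$, where $C_2\ge C_1$ is large. In parts (ii) and (iii), implicit constants do not depend on $C_2$. For a late plan, (13) gives
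$$hQ^{(\ell)}(T^{(\ell)})^{-p}\lesssim hT_h^{-s}=T_h^{1/\alpha}\le(T^{(\ell)}/C_2)^{1/\alpha}.$$
So Lemma E.1 applies. Every entry of $\eta^{(\ell)}$ with $t_k\ge T^{(\ell)}/2$ satisfies
$$\eta_k\lesssim(T^{(\ell)})^{-s-1}+Q^{(\ell)}(T^{(\ell)})^{-p-1}\lesssim\frac{T_h^{-s}}{T^{(\ell)}}\le\frac1{C_2h}.\tag{16}$$
For large $C_2$, these entries are at most $1/h$. By backward induction from the last step, all $h$ steps of a late plan have $t_k\ge T^{(\ell)}-1\ge C_2T_h/2$ and satisfy (16). In particular, plan $0$ is not late.

**(iii) The upper bound on $Q^{(\ell)}$.** If plan $\ell$ is not late, then $Q^{(\ell)}\lesssim C_2^2T_h^2/h$. In the free-form case, this follows from (13), part (i) and $T_h^{p-s}=T_h^2/h$. In the shape-fixed case, the stages so far have total intrinsic length at most $C_2T_h$, so each peak is $O(C_2T_h/h)$.

If plan $\ell$ is late, let $\ell'<\ell$ be the last plan that is not. The entries of $\eta^{(\ell)}$ before step $n_{\ell'+1}$ are entries of $\eta^{(\ell')}$. The others come from late plans. With $Q^*=\max_\ell Q^{(\ell)}$, they satisfy $\eta_k\lesssim t_{k+1}^{-s-1}+Q^*t_{k+1}^{-p-1}$ by (16). Hence
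$$Q^*\lesssim\frac{C_2^2T_h^2}h+\int_{C_2T_h/2}^\infty(t^{-s-1}+Q^*t^{-p-1})\,dt\lesssim\frac{C_2^2T_h^2}h+T_h^{-s}+C_2^{-p}Q^*.$$
Fix $C_2$ large enough to absorb the last term. Since $T_h^{-s}\le T_h^2/h$, we obtain $Q^*\lesssim T_h^2/h$.

**(iv) The lower bound on $Q$.** In the free-form case, executed steps with $t_k\le c_0T_h/2$ belong to plans that are not late. By (15), they satisfy $\eta_k\gtrsim T_h^{p-s-1}=T_h/h$. If $T_h\ge2/c_0$, these steps sum to at least $c_0T_h/2$, so $Q\gtrsim T_h^2/h$. Otherwise $h$ is bounded and $Q\ge\eta_0^2\gtrsim1$.

In the shape-fixed case, $Q\ge(T^{(0)})^2/h$ by Cauchy–Schwarz. If $T_h\ge2/c_0$, then $T^{(0)}\ge c_0T_h/2$. Only finitely many values of $h$ remain. For each, the optimal first peaks form a compact set. This set excludes zero, where the derivative of the risk is negative. Thus $T^{(0)}\gtrsim1$ for those $h$. ∎

### E.4 Step 4: The Hard Regime

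**Lemma E.3.** *In the hard regime, $V_\ell\lesssim(n_\ell+h)^{-s}+T_h^{-s}$ for all $\ell$.*

*Proof.* By fact 1, it suffices to bound $V_L$. At a re-tuning time with $t=t_{n_\ell}$, consider the candidate with the reference shape and peak $\bar\eta$. It has intrinsic length $\tau'\eqsim h$. By Lemma C.2 and (6), its risk exceeds its bias by $O(h^{1-r}+h^{1-p})=O(h^{1-r})$. Since $h^{1-r}\le T_h^{-s}$,
$$V_L\lesssim(t_{n_L}+h)^{-s}+T_h^{-s}.\tag{17}$$
Fix a small constant $c>0$. If $t_{n_L}+h\ge cT_h$, we are done. So assume $t_{n_\ell}+h<cT_h$ for every $\ell$.

We claim that every plan has intrinsic length $\tau\ge\tau'/6$. If not, its bias exceeds that of the candidate by at least
$$\begin{aligned}\sum_j\lambda_jv_{0,j}e^{-3\lambda_jt}\big(e^{-\lambda_j\tau'/2}-e^{-\lambda_j\tau'}\big)&\ge\frac{\tau'}2\sum_j\lambda_j^2v_{0,j}e^{-3\lambda_j(t+\tau')}\\&\gtrsim h(t+h)^{-s-1}\ge c^{-s-1}h^{1-r}.\end{aligned}$$
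For small $c$, this contradicts optimality.

Now consider the executed part of a plan. One possibility is that it covers intrinsic time at least $\tau/2\gtrsim h$, as it always does in the shape-fixed case. Otherwise each executed step has $T^{(\ell)}-t_k\gtrsim h$, and (15) gives $\eta_k\gtrsim\min\{1,h^pT_h^{-s-1}\}=1$.

Either way, $t_{n_{\ell+1}}-t_{n_\ell}\gtrsim n_{\ell+1}-n_\ell$. Therefore $t_{n_L}+h\gtrsim N$, and (17) completes the proof. ∎

### E.5 Step 5: After the Plateau

Lemmas E.2 and E.3 give $R_N\lesssim N^{-s}+T_h^{-s}$. This is the required upper bound when $N<8T_h^{s+2}$. Assume now that $N\ge8T_h^{s+2}$, so that $h\le N/8$.

Let $\ell_1$ be the first index with $n_{\ell_1}\ge N/2$. Then $n_L-n_{\ell_1}\ge N/4$, and $V_\ell\lesssim T_h^{-s}$ for all $\ell\ge\ell_1$. Fix $u\ge T_h$ and put
$$F(u):=u^{-s}+\mathbf 1\{s>p\}\,(T_h^2/h)\,u^{-p}.$$

**(i) Large risk implies a large gradient.** Let $G^{(\ell)}$ be the terminal value of $G_k$ under $\eta^{(\ell)}$. In (7), separate the terms whose base, $1+t_k$ or $1+t_k-t_i$, is at most $u$. Together with (6), this gives
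$$V_\ell\lesssim uG^{(\ell)}+u^{-s}+\min\{u^{1-p},\,Q^{(\ell)}u^{-p}\}.$$
In the hard regime, $u^{1-p}\le u^{-s}$. In the easy regime, $Q^{(\ell)}\lesssim T_h^2/h=T_h^{r-s}$, which is at most $u^{p-s}$ when $s\le p$. So in all cases
$$V_\ell\le C_3\big(uG^{(\ell)}+F(u)\big).$$
Suppose $V_L>2C_3F(u)$. By fact 2, we then have $G^{(\ell)}\ge V_\ell/(2C_3u)$ for every $\ell$.

**(ii) Descent.** Let $\ell_1\le\ell<L$ and $\Delta=n_{\ell+1}-n_\ell$. Extend $\eta^{(\ell)}$ by $\Delta$ steps with the reference shape and peak $\xi=cV_\ell/u$. For a small constant $c$, we have $\xi\le\bar\eta$ and $h\xi\le1$, because $hV_\ell/u\lesssim hT_h^{-s-1}\le1$. The extension therefore defines a candidate for plan $\ell+1$.

Along the new steps, (3) gives
$$G_k\ge e^{-3}G^{(\ell)},\qquad R_{k+1}-R_k\le-2\eta_kG_k+C\eta_k^2 .$$
These steps sum to order $\Delta\xi$. For small $c$, we obtain $V_{\ell+1}\le V_\ell-c'\Delta V_\ell^2/u^2$, and hence
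$$V_{\ell+1}^{-1}\ge V_\ell^{-1}+c'\Delta/u^2 .$$
Summing over $\ell$ gives $V_L\lesssim u^2/N$.

**(iii) Conclusion.** We have shown that $R_N\lesssim F(u)+u^2/N$ for every $u\ge T_h$. Choose
$$u=\max\Big\{N^{\frac1{s+2}},\ \mathbf 1\{s>p\}\,(NT_h^2/h)^{\frac1{p+2}}\Big\}\ge T_h .$$
This bounds $R_N$ by the second entry of the minimum in (2). Together with $R_N\lesssim T_h^{-s}$, it gives $R_N\lesssim\Phi_\alpha(N,h)$. The matching lower bound is (14) combined with Lemma E.2. This proves Theorems 3.1 and 4.2. ∎

## F Proof of Proposition 5.1

Stage $\ell$ has intrinsic length $d_\ell\eqsim T_h\ell^{-\nu}$, which decreases in $\ell$. The total after $K$ stages is of order $T_hK^{1-\nu}$, so the bias is $O(T_h^{-s}K^{-s(1-\nu)})$.

By Lemma C.2, the last stage contributes $O(d_K^{1/\beta}/h)$ to the noise sum in (7). A stage $\ell<K$ has squared rates summing to $O(d_\ell^2/h)$, and it lies at intrinsic distance at least $(K-\ell)d_K$ from the end. Splitting at $\ell=K/2$, the total noise is at most a constant times
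$$\frac{d_K^{1/\beta}}h+\frac{T_h^2}{h\,(Kd_K)^p}\sum_{\ell\le K}\ell^{-2\nu}\ \eqsim\ T_h^{-s}\Big(K^{-s(1-\nu)}+K^{-p(1-\nu)}\sum_{\ell\le K}\ell^{-2\nu}\Big).$$
Here we used $h=T_h^{s+1/\beta}$ and $\nu/\beta=s(1-\nu)$.

If $s\ge p$, then $2\nu>1$ and the last sum is bounded. If $s<p$, the sum is $O(K^{(p-s)(1-\nu)})$, because this exponent is positive and exceeds $1-2\nu=(1-s\beta)(1-\nu)$. The claim follows from $T_h^{-s}=h^{-\nu}$ and $1-\nu=1/(s\beta+1)$. ∎
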